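\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newenvironment{proof}{{\it Proof:}}{\hfill$\blacksquare$\par}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Airborne Source Search in a Known Wind: Infotaxis and Concentration-Driven Dual Control Arrive in Polynomially Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a polynomial bound is established on the number of steps that greedy Bayesian search needs to reach an airborne release, with no assumption of persistent excitation. It covers Infotaxis and the Bayesian form of concentration-driven dual control, with Gaussian readings or Poisson hits. The setting is the three-dimensional isotropic plume with known wind, diffusivity and finite lifetime. The agent keeps the exact posterior, starting from a prior with enough mass near the true source, and can move anywhere within unit distance at each step. Suppose that the sensor ceiling $M_0$ is at least a large multiple of $\varepsilon^{-1}$ for Infotaxis, or of $\varepsilon^{-3}$ for dual control. For a search region of volume $V$, with high probability all but $O((V+R^2)R^2)$ of the first $T$ positions lie within $\varepsilon$ of the source. Here $R$ is the diameter of the region plus logarithmic terms, and the constants depend on the physical parameters. Every strategy needs order $V$ steps under a uniform prior. The exponent $3$ is sharp and is caused by the variance term of the dual cost. If the wind direction is unknown, concentration-driven search can be trapped forever.
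\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ocating} a hazardous release with a mobile sensor is difficult because the signal decays exponentially with distance. Over most of a large region, the concentration gradient cannot be measured in any reasonable time. A widely used remedy is to maintain a posterior distribution of the source and to move, at each step, to the nearby point that scores best under this distribution.

Informative path planning is the main family of such methods. Infotaxis, introduced by Vergassola \emph{et al.} \cite{infotaxis}, scores a point by the expected information of a reading. Entrotaxis \cite{entrotaxis} uses the entropy of the reading. Neither rewards the agent for approaching the source. Barbieri \emph{et al.} \cite{barbieri} studied a continuous-space Infotaxis by analytical and numerical means, and Heinonen \emph{et al.} \cite{heinonen} examined optimal trajectories when information is scarce. Loisy and Eloy \cite{loisy} gave extensive numerical evidence that lattice Infotaxis is reliable and that its search time has a tail lighter than any power, while noting that termination is not guaranteed.

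General theory does not supply the missing guarantee. Consistency results for information-maximising designs \cite{paninski} allow any experiment to be selected at any time, whereas a vehicle can only move locally. Greedy control of an unknown response may also stop learning and settle at a wrong point \cite{lai,easley}.

Chen \emph{et al.} \cite{dcee} recast the search as Dual Control for Exploration and Exploitation (DCEE), and Tan \emph{et al.} \cite{tan} analysed a multi-step version with a designed terminal cost and constraint. Li, Chen and Yang \cite{source} proposed a \emph{concentration-driven} dual cost. It is the squared gap between a ceiling $M_0$ and the mean predicted concentration, plus the variance of the prediction. They implemented it with parallel gradient estimators and proved convergence on the hypothesis that the estimator and position updates contract at every step, the former being justified by persistent excitation. They also drew attention to the absence of convergence proofs for informative path planning. Their work leaves open whether such controllers generate the excitation they need, and how long this takes.

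This paper answers both questions for the exact Bayesian controllers in a known environment. The plumes of all possible sources obey one common mean value identity. We show that the search objectives inherit a mean value inequality from it wherever the hypotheses that remain plausible nearly agree. This is true even for mutual information, which is not convex in the concentration. Each step away from the source therefore either tests a plausible hypothesis or belongs to a climb along which the objective grows geometrically. Both kinds of step can be counted. The use of a maximum principle to exclude local traps goes back to harmonic path planning \cite{connolly}, where the field is fixed and the goal is known. Our count near the source follows the eluder-dimension argument of Russo and Van Roy \cite{eluder}, and our posterior estimate is a standard prior-mass argument \cite{ghosal}.

The contributions are the following.
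\begin{enumerate}
\item For the three-dimensional plume with known environment, a sufficiently spread prior and a sufficiently high sensor ceiling, we bound the number of steps spent more than $\varepsilon$ from the source. The bound is polynomial in the size of the region and polylogarithmic in the horizon, the ceiling and the inverse failure probability. We know of no earlier bound of this kind for Infotaxis or for the concentration-driven cost.
\item The accuracy that the dual cost guarantees is of exact order $M_0^{-1/3}$. Deleting its variance term improves the guarantee to order $M_0^{-1}$.
\item With four possible wind directions, a concentration-driven agent may never move. Under a uniform prior, no strategy needs fewer steps than a constant multiple of the volume.
\end{enumerate}

Section~\ref{sec:problem} sets out the model. Section~\ref{sec:main} proves the convergence bound, Section~\ref{sec:limits} gives the negative results, and Section~\ref{sec:end} closes with open questions.

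\section{Problem Formulation}\label{sec:problem}

\subsection{Agent Modelling}
Taking the largest step as the unit of length, the agent obeys
\[
x_{k+1}=x_k+u_k,\qquad u_k\in\mathbb R^3,\quad |u_k|\le1 .
\]
The source lies in a set $\Omega$ of diameter $D$, which is a union of $V$ closed unit lattice cubes. The agent starts in $\Omega$ and may leave it. There are no obstacles and no control errors.

\subsection{Dispersion Modelling}
A hypothesis is a pair $\theta=(s,q)\in\Theta=\Omega\times[q_-,q_+]$, consisting of a source position and a release rate, where $0<q_-\le q_+$. It predicts the concentration
\begin{equation}\label{plume}
M(x,\theta)=\frac{q}{|x-s|}\exp\big(-a|x-s|+b\cdot(x-s)\big).
\end{equation}
This is the isotropic plume used in \cite{infotaxis,source}. The vector $b$ is proportional to the wind, and $a^2-|b|^2$ is the reciprocal of diffusivity times lifetime. Both $a$ and $b$ are known, and $a>|b|$. The true parameter is $\theta^*=(s^*,q^*)$, and $r_k=|x_k-s^*|$.

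The letters $c,C$ denote positive constants depending only on $a,b,q_-,q_+$, which may change from line to line. With $d=|x-s|$,
\begin{equation}\label{basic}
\frac{ce^{-2ad}}{d}\le M\le\frac{Ce^{-(a-|b|)d}}{d},\qquad
a-|b|\le|\nabla_x\log M|=|\nabla_s\log M|\le2a+\frac1d .
\end{equation}

Let $\nu_\rho$ be the probability measure on the unit sphere with density proportional to $e^{-\rho b\cdot\omega}$, and put $h(t)=\sinh(t)/t$, $h(0)=1$. The function $e^{-ad}/d$ solves $\nabla^2u=a^2u$ away from $s$. Its mean over a sphere of radius $\rho<d$ is therefore $h(a\rho)$ times its value at the centre. Consequently
\begin{equation}\label{mvp}
\int M(x+\rho\omega,\theta)\,\nu_\rho(d\omega)=(1+\kappa_\rho)M(x,\theta),\qquad 1+\kappa_\rho=\frac{h(a\rho)}{h(|b|\rho)},\qquad \rho<|x-s| .
\end{equation}
Neither $\nu_\rho$ nor $\kappa_\rho$ depends on $\theta$, and $c\rho^2\le\kappa_\rho\le C\rho^2$ for $\rho\le1$.

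\subsection{Sensor Modelling}
The sensor saturates at a level $M_0\ge1$. Write $m=\min(M,M_0)$ and $m^*(x)=m(x,\theta^*)$. Given the past, the reading $z_k$ has one of two laws:
\[
\text{(G)}\quad z_k\sim\mathcal N(m^*(x_k),1),\qquad\qquad
\text{(P)}\quad z_k\sim\mathrm{Poisson}(m^*(x_k)).
\]
The noise level or sampling time is absorbed into $q$. Model (G) is the additive noise model of \cite{source}. Model (P) is the intermittent hit model of \cite{infotaxis}.

\subsection{Objective Function Construction}
Let $\theta$ have law $\mu$ and put $X=m(x,\theta)$. Let $I(X)$ be the mutual information between $X$ and a reading with mean $X$. We consider four objectives:
\begin{equation}\label{objectives}
A(x,\mu)=\begin{cases}
\E f(X),\quad f(t)=t-t^2/(2M_0)&\text{(dual)},\\
\E X&\text{(mean)},\\
\Var X&\text{(variance)},\\
I(X)&\text{(information)}.
\end{cases}
\end{equation}
Maximising the dual objective is the same as minimising
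\begin{equation}\label{dualcost}
\E(M_0-X)^2=(M_0-\E X)^2+\Var X .
\end{equation}
This is the cost of \cite{source}, with $\mu$ in place of the empirical law of the estimators. The mean objective results from deleting the last term of \eqref{dualcost}. The information objective is continuous-space Infotaxis. Under (G) it also coincides with Entrotaxis, since the entropy of the noise is constant.

\section{Greedy Search with Self-Generated Excitation}\label{sec:main}

\subsection{Framework of Greedy Bayesian Search}
Let $\pi$ be the prior on $\Theta$ and $\mu_k$ the posterior after $k$ readings. The agent chooses
\begin{equation}\label{greedy}
x_{k+1}\in\arg\max_{|x-x_k|\le1}A(x,\mu_k),
\end{equation}
with ties broken by any measurable rule. We write $A_k=A(x_{k+1},\mu_k)$ for the value attained. Probabilities of search outcomes refer to the fixed true parameter $\theta^*$. Fix $\varepsilon,\delta\in(0,1)$ and a horizon $T\ge2$. The agent uses none of these three numbers.

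\begin{assumption}\label{as:prior}
There is $\pi_0\in(0,1]$ such that, for every $r\le1$, the ball of radius $r$ about $\theta^*$ has prior mass at least $\pi_0r^4$. For the variance and information objectives, the same holds about $(s,q^*)$ for all $s$ in some cube of $\Omega$ containing $s^*$.
\end{assumption}

\begin{assumption}\label{as:ceiling}
For a sufficiently large $C_*=C_*(a,b,q_-,q_+)$, the ceiling satisfies $M_0\ge C_*\varepsilon^{-3}$ for the dual objective and $M_0\ge C_*\varepsilon^{-1}$ for the others.
\end{assumption}

Both assumptions are in force throughout this section. We set
\begin{equation}\label{R}
R=D+\log\frac{TM_0}{\pi_0\delta}.
\end{equation}

\begin{remark}
The uniform prior satisfies Assumption~\ref{as:prior} for every $\theta^*$, with $\pi_0=c/V$, whether or not the release rate is known. Neither assumption refers to the trajectory.
\end{remark}

\subsection{Ascent of the Objective}
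For a positive random variable let $\Ent X=\E[X\log X]-\E X\log\E X$. This functional is convex and homogeneous of degree one. Comparing the law of a reading with the law of mean $\E X$ gives $I(X)\le\frac12\Var X$ under (G), and $I(X)\le\Ent X\le\sup X$ under (P). Each objective thus lies in $[0,M_0^2]$ and tends to zero as $|x|\to\infty$. Each is also continuous in $x$.

\begin{lemma}\label{lem:stable}
Let $\mu,\mu'$ be probability measures on $\Theta$. If $\mu\ge t\mu'$, then $A(x,\mu)\ge tA(x,\mu')$. If $\mu(B^c)\le\tau<1$, then $|A(x,\mu)-A(x,\mu(\cdot|B))|\le3M_0^2\sqrt\tau$.
\end{lemma}
\begin{proof}
Each objective is nonnegative and concave in $\mu$. This gives the first claim and one side of the second. For the other side, the dual and mean objectives change by at most $\tau M_0$. Centring at $\E[X|B]$ shows that $\Var X\le\Var(X|B)+\tau M_0^2$. By the chain rule, the information exceeds its value under $\mu(\cdot|B)$ by at most $\tau M_0^2$ plus the entropy of $1_B$, which is at most $2\sqrt\tau$.
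\end{proof}

The next lemma shows that the square of the information is convex near constant inputs. Write $\osc X=\sup X-\inf X$, and let $\|\cdot\|$ be the $L^2$ norm.

\begin{lemma}\label{lem:convex}
For every $m_1>0$ there is $\eta_1>0$ with the following property. On any probability space, let $\mathcal K$ be the convex set of bounded random variables defined by $\osc X<\eta_1$ under (G), and by $\E X>m_1$, $\osc X<\eta_1\sqrt{\E X}$ under (P). Then $I^2$ is convex on $\mathcal K$, and $\frac{d}{dt}I(tX)|_{t=1}\ge I(X)/2$ for $X\in\mathcal K$.
\end{lemma}
\begin{proof}
Constants in this proof depend only on $m_1$. Consider (P) first. Put $\beta=(\E X)^{-1/2}$ and $Y=\beta(X-\E X)$, so that $\beta<m_1^{-1/2}$ and $|Y|<\eta_1$. Let $Z$ be a standardised Poisson variable of parameter $\beta^{-2}$. As a function of the standardised count $\zeta$, the likelihood ratio of mean $X$ against mean $\E X$ is $\ell(\beta,\zeta,Y)$, where
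\[
\log\ell(\beta,\zeta,y)=\zeta\,\frac{\log(1+\beta y)}{\beta}+\frac{\log(1+\beta y)-\beta y}{\beta^2}.
\]
For small $|y|$ this is smooth up to $\beta=0$, and $\ell=1$, $\partial_y\ell=\zeta$ at $y=0$. We have $I(X)=\E_ZF(\beta,Z,Y)$, where $F(\beta,\zeta,Y)=\Ent\ell(\beta,\zeta,Y)$.

The functional $F$ and its first differential in $Y$ vanish at $Y=0$. Its second differential in a direction $U$ is
\[
\E\Big[\Big(\frac{\ell_y^2}{\ell}+\ell_{yy}\log\frac{\ell}{\E\ell}\Big)U^2\Big]-\frac{(\E[\ell_yU])^2}{\E\ell},
\]
which equals $\zeta^2\Var U$ at $Y=0$. Each of $\ell_y$, $\ell_{yy}$, $1/\ell$, $1/\E\ell$ and $\log(\ell/\E\ell)$ differs from its value at $Y=0$ by $O(\eta_1e^{C|\zeta|})$. So do their partial derivatives in $(\beta,\zeta)$ of order at most four. Moreover $\E e^{C|Z|}$ is bounded uniformly in $\beta$, and differentiating the Poisson weights gives
\[
\beta\partial_\beta\,\E\varphi(Z)=\E\Big[Z\varphi'(Z)-2\int_0^1(1-t)\varphi''(Z+\beta t)\,dt\Big].
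\]
Apply this identity at most twice and use $\E Z^2=1$. It follows that $I(X)=\frac12\|Y\|^2+\mathcal E(\beta,Y)$, where
\begin{equation}\label{remainder}
(\beta\partial_\beta)^j\,d_Y^i\mathcal E=O(\eta_1\|Y\|^{2-i}),\qquad 0\le i,j\le2,
\end{equation}
as multilinear forms on $L^2$. The cases $i=0,1$ follow from $i=2$ by integration from $Y=0$.

Now move along a line $X+tH$, and put $\alpha=\E H/\E X$ and $U=\beta(H-\E H)$. Then $\beta_t=\beta(1+\alpha t)^{-1/2}$ and $Y_t=(Y+tU)(1+\alpha t)^{-1/2}$. With $y=\|Y\|$, $u=\|U-\alpha Y\|$ and $w=|\alpha|y$,
\[
\tfrac12\|Y_t\|^2=\tfrac12(1+\alpha t)y^2+t\langle Y,U-\alpha Y\rangle+\frac{t^2u^2}{2(1+\alpha t)} .
\]
By \eqref{remainder}, at $t=0$ we obtain
\[
I=\tfrac12y^2(1+O(\eta_1)),\quad
\dot I=\tfrac12\alpha y^2+\langle Y,U-\alpha Y\rangle+O(\eta_1y(u+w)),\quad
\ddot I=u^2+O(\eta_1(u+w)^2).
\]
Hence, for small $\eta_1$,
\[
\dot I^2+I\ddot I\ge y^2\big[\max(w/2-u,0)^2+u^2/2-C\eta_1(u+w)^2\big]\ge0 .
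\]
This proves that $I^2$ is convex. Taking $H=X$ gives $\alpha=1$ and $U=Y$, so $\dot I\ge I/2$.

Under (G), use the same calculation with $\beta=0$ in $\ell$, a standard normal $Z$, $Y=X-\E X$, $U=H-\E H$ and $\alpha=0$. For $H=X$ it gives $\dot I=y^2(1+O(\eta_1))\ge I/2$.
\end{proof}

Let $\psi(t)=t$ under (G) and $\psi(t)=\sqrt t$ under (P). The disagreement between a hypothesis and the truth at $x$ is
\[
\Delta(x,\theta)=\psi(m(x,\theta))-\psi(m^*(x)).
\]

\begin{lemma}\label{lem:ascent}
There are constants $\eta_0,c_0\in(0,1)$ with the following property. Suppose that $\hat r=\min(|x-s^*|,1)\ge\varepsilon$ and that $|\Delta(x,\theta)|\le\eta_0$ for $\mu$-almost all $\theta$. Then some $y$ with $|y-x|\le1/8$ satisfies
\[
A(y,\mu)\ge(1+c_0\hat r^4)A(x,\mu).
\]
\end{lemma}
\begin{proof}
By \eqref{basic} and Assumption~\ref{as:ceiling}, $X=m(x,\theta)\le C/\hat r\le M_0/4$ almost surely. Thus $X=M(x,\theta)$ and $|x-s|\ge c\hat r$. Take $\rho=c_1\hat r^2$ with $c_1$ small, and let $X_\omega=M(x+\rho\omega,\theta)$. Then
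\begin{equation}\label{near}
|X_\omega-X|\le C\rho X/\hat r\le Cc_1 .
\end{equation}
No saturation occurs on this sphere, and \eqref{mvp} gives $\int X_\omega\,d\nu_\rho=(1+\kappa_\rho)X$. Jensen's inequality now proves the claim for the mean and the variance.

For the dual objective, \eqref{near} gives $\int X_\omega^2\,d\nu_\rho\le X^2+C\rho^2X^2/\hat r^2$. Since $M_0\hat r^3\ge C_*$ and $f(X)\le X$,
\[
\int f(X_\omega)\,d\nu_\rho\ge f(X)+\kappa_\rho X-\frac{C\rho^2X}{M_0\hat r^3}\ge(1+\kappa_\rho/2)f(X).
\]

For the information objective, first consider (P) with $m^*(x)<4m_1$, where $m_1$ is a small constant and $\eta_0\le\sqrt{m_1}$. Then $X\le9m_1$ and $|x-s|\ge1$, so we may take $\rho=1/8$ instead, and $X_\omega\le Cm_1$. Recording only whether a hit occurs shows that $I(X)\ge\Ent(1-e^{-X})$. In the formula
\[
\Ent X=\min_{v>0}\E\int_v^X\frac{X-t}{t}\,dt,
\]
the substitution $t\mapsto1-e^{-t}$ gives $\Ent(1-e^{-X})\ge e^{-2\sup X}\Ent X$. Applying these bounds to $X_\omega$,
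\[
\max_\omega I(X_\omega)\ge e^{-Cm_1}(1+\kappa_{1/8})\Ent X\ge(1+\kappa_{1/8}/2)I(X),
\]
once $m_1$ is fixed small enough.

In the remaining cases, choose $\eta_0$ and $c_1$ small in terms of $m_1$. By \eqref{near}, $X$ and all $X_\omega$ then belong to the set $\mathcal K$ of Lemma~\ref{lem:convex}. So does the segment from $X$ to their average $(1+\kappa_\rho)X$. That lemma gives
\[
\max_\omega I(X_\omega)\ge I((1+\kappa_\rho)X)\ge(1+\kappa_\rho)^{1/2}I(X).
\]
\end{proof}

\subsection{Counting the Exciting Steps}
Let $L_k(\theta)$ be the likelihood ratio of $\theta$ against $\theta^*$ for the first $k$ readings, and put $S_k(\theta)=\sum_{j\le k}\Delta(x_j,\theta)^2$.

\begin{lemma}\label{lem:posterior}
With probability at least $1-\delta/2$, for all $k\le T$ and $K>0$,
\[
\mu_k(S_k>KR)\le e^{(C-K/4)R},\qquad A_k\ge e^{-C(R+r_k)} .
\]
\end{lemma}
\begin{proof}
By \eqref{basic}, $\log m$ is $CM_0$-Lipschitz in $\theta$, uniformly in $x$. By Markov's inequality, $\sum_{k\le T}|z_k|\le8TM_0/\delta$ with probability at least $1-\delta/4$. On this event, $\log L_k$ and $S_k$ vary by at most one over distances up to $2g$, where $g=c\delta/(TM_0^3)$.

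The square root of a one-step likelihood ratio has conditional mean $e^{-\Delta^2/8}$ under (G) and $e^{-\Delta^2/2}$ under (P). Hence $L_k^{1/2}e^{S_k/8}$ is a nonnegative supermartingale for each $\theta$. Apply the maximal inequality on a $g$-net of $\Theta$ with $e^{CR}$ points. Outside a further event of probability $\delta/4$,
\[
\log L_k(\theta)\le CR-S_k(\theta)/4\qquad\text{for all }\theta\in\Theta,\ k\le T .
\]
Also $L_k\ge1/e$ within distance $2g$ of $\theta^*$. By Assumption~\ref{as:prior}, $e^{-CR}\le\int L_k\,d\pi\le e^{CR}$. The first bound follows.

For the second, choose $y$ with $|y-x_k|=1$ and $|y-s^*|=r_k+1$. The ball $B$ of radius $cg$ about $\theta^*$ has $\mu_k(B)\ge e^{-CR}$, and $m(y,\cdot)\ge e^{-C(r_k+1)}$ on $B$. As $f(t)\ge t/2$ on $[0,M_0]$, this settles the mean and dual objectives.

For the other two, \eqref{basic} provides a coordinate of $s$ in which the derivative of $\log m(y,\cdot)$ at $\theta^*$ has modulus at least $c$. The second derivatives are bounded nearby. Move $s^*$ a distance $g$ in that coordinate, staying in its cube, and let $B'$ be the ball of radius $cg$ about the resulting parameter. Then $\mu_k(B')\ge e^{-CR}$. If the constant in the two radii is small, the values of $m(y,\cdot)$ on $B$ and on $B'$ lie in subintervals of $[0,C]$ separated by a gap $\gamma\ge e^{-C(R+r_k)}$.

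Under the equal mixture of $\mu_k(\cdot|B)$ and $\mu_k(\cdot|B')$, the variance is at least $\gamma^2/4$. The probability of $\{z>1/2\}$ differs by at least $c\gamma$ between the two components, so the information is at least $c\gamma^2$ by Pinsker's inequality. Lemma~\ref{lem:stable} transfers these bounds to $\mu_k$.
\end{proof}

Let $\eta$ be small and $K$ large. They will be fixed in the proof of Theorem~\ref{thm:main}, and until then primed constants may depend on them. The \emph{plausible sets}
\[
\cP_k=\{\theta\in\Theta:S_k(\theta)\le KR\}
\]
decrease with $k$. Step $k$ is \emph{exciting} if some $\theta\in\cP_{k-1}$, called a witness, has $|\Delta(x_k,\theta)|>\eta$.

\begin{lemma}\label{lem:count}
On every trajectory, at most $C'(V+R^2)R$ steps $k\le T$ are exciting and have $r_k>\varepsilon$.
\end{lemma}
\begin{proof}
We divide these steps into three groups.

\emph{1) Far from the source.} If $\psi(m(x,\theta))>\eta$, then $|x-s|\le C'$. Every $\theta'$ whose source lies in the same cube as $s$ then has $\psi(m(x,\theta'))\ge2c'$. Choose $\bar r\ge1$ so that $\psi(m^*(x))\le\min(\eta,c')$ when $|x-s^*|\ge\bar r$. At an exciting step with $r_k\ge\bar r$, a witness must satisfy $\psi(m(x_k,\theta))>\eta$. Hence $S$ increases by at least $c'^2$ throughout its cube. Each cube can supply a witness at most $C'R$ times, so there are at most $C'VR$ such steps.

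\emph{2) Near the source, with a distant plausible hypothesis.} Let $\varepsilon<r=|x-s^*|<\bar r$, so that $c'/r\le m^*(x)\le C/r$. Choose a constant $H$ so large that $|s-s^*|\ge Hr/2$ implies $m(x,\theta)\le m^*(x)/2$, and hence $|\Delta(x,\theta)|\ge c'$. Consider the steps at which some $\theta\in\cP_{k-1}$ has $|s-s^*|\ge Hr_k$. Among those with $r_k$ in one dyadic interval, the hypothesis belonging to the last step has $|\Delta|\ge c'$ at all earlier ones. There are thus at most $C'R$ steps per interval. As $\log(1/\varepsilon)\le R$, there are at most $C'R^2$ in total.

\emph{3) The remaining steps.} Translate so that $s^*=0$. We now have $\varepsilon<r=|x|<\bar r$, and $|s|<Hr$ for all plausible hypotheses. Let $W$ be the inverse of the function $d\mapsto\log d+ad$. Put
\[
v=\log(q/q^*)-b\cdot s,\qquad u=\log r+ar,\qquad t=\log\frac{M(x,\theta)}{M(x,\theta^*)} .
\]
Here $|v|\le C'$, $u\le C'$ and $t\in[-C',\infty]$. By \eqref{plume}, $|x-s|=W(u+v-t)$. Define
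\[
Q(x,\theta)=\frac{\psi(m^*(x))}{r^2}\Big(|x-s|^2-W(u+v)^2\Big).
\]
We have $W(u)=r$, and $(\log W)'=1/(1+aW)$ lies in $[c',1]$ on the relevant half-line. So $|Q|$ is comparable to $\psi(m^*)\min(|t|,1)$. Since $M_0\ge em^*$, the quantity $|\Delta|$ is comparable to $\psi(m^*)|t|$ for $|t|\le1$, and is at least $c\psi(m^*)$ otherwise. As $\psi(m^*)\ge c'$,
\begin{equation}\label{QDelta}
c'\min(|\Delta|,1)\le|Q|\le C'|\Delta| .
\end{equation}

The function $Q$ is close to an inner product in low dimension. Indeed, $W(y)=W_0(ae^y)/a$, where the principal Lambert function $W_0$ is analytic off $(-\infty,-1/e]$ \cite{lambert}. Thus $v\mapsto W(u+v)^2$ is analytic and bounded on a fixed complex neighbourhood of $[-C',C']$, uniformly in $u\le C'$. Its Chebyshev coefficients therefore decay geometrically \cite[Theorem 8.1]{trefethen}. Truncate this series at degree $C'R$, and expand $|x-s|^2=|x|^2-2x\cdot s+|s|^2$. We obtain vectors $\phi(x),w(\theta)\in\mathbb R^n$ with $n\le C'R$ such that
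\[
|w(\theta)|^2\le C'R,\qquad|\phi(x)|\le e^{C'R},\qquad|Q(x,\theta)-\phi(x)\cdot w(\theta)|\le\frac{c'\eta}{2T},
\]
where $c'$ is the constant in \eqref{QDelta}.

Number the steps of this group $1,\dots,J$. Let $\phi_j$ and $w_j$ correspond to the position and a witness at the $j$th of them, and let $G_j=\mathrm{Id}+\sum_{i<j}\phi_i\phi_i^{\mathsf T}$. A witness is plausible at all earlier steps, so \eqref{QDelta} applies to it there. Therefore
\[
w_j^{\mathsf T}G_jw_j\le C'R,\qquad|\phi_j\cdot w_j|\ge c' .
\]
By the Cauchy--Schwarz inequality, $\det G_{j+1}/\det G_j=1+\phi_j^{\mathsf T}G_j^{-1}\phi_j\ge1+c'/R$. But $\det G_{J+1}\le(1+Te^{C'R})^n\le e^{C'R^2}$. Hence $J\le C'R^3$.
\end{proof}

Under (P), a rare hit can change the posterior greatly at a step that is not exciting. Choose $C_0$ so that $|\log m(x,\theta')-\log m(x,\theta)|\le C_0-1$ whenever $s,s'$ share a cube and $|x-s|\ge3$. Let $\eta$ be so small that $m(x,\theta)\le9\eta^2$ implies $|x-s|\ge3$. Let $\mathcal S$ be the set of non-exciting steps $k\le T$ such that $m^*(x_k)<4\eta^2$ and
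\begin{equation}\label{surprise}
|\log m(x_k,\theta)-\log m^*(x_k)|>C_0\quad\text{for some }\theta\in\cP_{k-1}.
\end{equation}
Step $k$ is \emph{surprising} if $k\in\mathcal S$ and $z_k\ge1$. Under (G), no step is surprising. A step that is neither exciting nor surprising is \emph{calm}.

\begin{lemma}\label{lem:noise}
With probability at least $1-\delta/2$, the following statements hold.
\begin{enumerate}
\item There are at most $C'VR$ surprising steps, and each has $r_k\le CR$.
\item There are numbers $\lambda_k\ge0$ such that $|\log(L_k/L_{k-1})|\le\lambda_k$ on $\cP_{k-1}$ at every calm step, and $\sum_{k\in J}\lambda_k\le C\eta|J|+CR$ for every interval $J\subseteq\{1,\dots,T\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $m_k=m^*(x_k)$. For $k\in\mathcal S$, the hypothesis in \eqref{surprise} has $m(x_k,\theta)\le9\eta^2$. Every $\theta'$ in its cube thus has $|\log(m(x_k,\theta')/m_k)|>1$, so $\Delta(x_k,\theta')^2\ge cm_k$. Counting cube by cube gives $\sum_{k\in\mathcal S}m_k\le C'VR$.

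Membership of $k$ in $\mathcal S$ is determined before $z_k$ is drawn, so $\exp\sum_{k\in\mathcal S}(z_k-(e-1)m_k)$ has mean one. Hence $\sum_{k\in\mathcal S}z_k\le C'VR$ except with probability $\delta/8$. By \eqref{basic}, the probability of any hit with $r_k>CR$ is also at most $\delta/8$.

For the second statement, take
\[
\lambda_k=\begin{cases}
\eta|z_k-m_k|+\eta^2&\text{under (G)},\\
4\eta|z_k-m_k|/\sqrt{m_k}+3\eta^2&\text{under (P), if }m_k\ge4\eta^2,\\
C_0z_k+9\eta^2&\text{under (P), if }m_k<4\eta^2 .
\end{cases}
\]
The likelihood bound is immediate in the first and third cases. In the second, put $y=\Delta/\sqrt{m_k}\in[-\frac12,\frac12]$. The log-likelihood ratio is $2(z_k-m_k)\log(1+y)+m_k(2\log(1+y)-2y-y^2)$, which gives the bound.

The Gaussian and Poisson moment generating functions, together with $e^{|t|}\le|t|+e^t+e^{-t}-1$, give $\E[e^{\lambda_k}\mid\text{past}]\le e^{C\eta}$ in all cases. Markov's inequality and a union bound over at most $T^2$ intervals finish the proof, with failure probability $\delta/4$.
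\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:main}
Consider the plume \eqref{plume} with known $a$ and $b$, either sensor, and the rule \eqref{greedy} with any objective in \eqref{objectives}. Let Assumptions~\ref{as:prior} and \ref{as:ceiling} hold, and put
\[
N=C(V+R^2)R^2,
\]
where $R$ is given by \eqref{R} and $C=C(a,b,q_-,q_+)$ is sufficiently large. With probability at least $1-\delta$,
\[
\#\{k\le T:|x_k-s^*|>\varepsilon\}\le N,
\]
and $\mu_k(|s-s^*|>\varepsilon)\le e^{-R}$ for all $k$ with $N\le k\le T$.
\end{theorem}
\begin{proof}
By increasing $C_*$, we may replace $\varepsilon$ by a small constant multiple of itself. It therefore suffices to treat small $\varepsilon$ and to prove the posterior bound with radius $C\varepsilon$. We work on the events of Lemmas~\ref{lem:posterior} and \ref{lem:noise}.

\emph{1) One calm step.} For large $K$, Lemmas~\ref{lem:stable} and \ref{lem:posterior} show that conditioning $\mu_{k-1}$ or $\mu_k$ on $\cP_{k-1}$ changes $A$ by at most $e_0=e^{-KR/10}$. Let step $k\ge2$ be calm with $r_k>\varepsilon$, and take $\eta\le\eta_0$. Then
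\[
\mu_k(\cdot|\cP_{k-1})\ge e^{-2\lambda_k}\mu_{k-1}(\cdot|\cP_{k-1}).
\]
Apply Lemma~\ref{lem:ascent} at $x_k$ to the measure on the left, and then Lemma~\ref{lem:stable}. This gives
\begin{equation}\label{gain}
A_k\ge\big(1+c_0\min(r_k,1)^4\big)e^{-2\lambda_k}(A_{k-1}-e_0)-e_0 .
\end{equation}

Apply Lemma~\ref{lem:ascent} also to $\mu_{k-1}(\cdot|\cP_{k-1})$. If $|x_k-x_{k-1}|\le1/2$, the point it provides was available when $x_k$ was chosen. In that case $A_{k-1}\ge(1+c_0\varepsilon^4)(A_{k-1}-e_0)-e_0$. Consequently
\begin{equation}\label{move}
A_{k-1}>\frac{3e_0}{c_0\varepsilon^4}\quad\Longrightarrow\quad|x_k-x_{k-1}|>\tfrac12\quad\Longrightarrow\quad\max(r_{k-1},r_k)\ge\tfrac14 .
\end{equation}

\emph{2) Climbs are short.} A \emph{climb} is a maximal interval $\{p+1,\dots,p+n\}\subseteq\{2,\dots,T\}$ of calm steps with $r_k>\varepsilon$. The preceding step $p$ is the first step, is exciting, is surprising, or has $r_p\le\varepsilon$. By \eqref{basic}, the distance from $\Omega$ at an exciting step is bounded in terms of $\eta$. In every case, Lemmas~\ref{lem:posterior} and \ref{lem:noise} give $A_p\ge e^{-C_1R}$, with $C_1$ depending on $\eta$ but not on $K$.

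Put $\kappa=\log(1+c_04^{-4})$. Fix $\eta$ so small that the constant $C\eta$ in Lemma~\ref{lem:noise} is at most $\kappa/8$, and small enough for part 3 below. Let $n_j$ count the indices $1\le i\le j$ with $r_{p+i}\ge1/4$. We claim that, for $0\le j\le n$,
\begin{equation}\label{induction}
n_j\ge\lfloor j/2\rfloor,\qquad
\log A_{p+j}\ge-C_1R+\kappa n_j-2\sum_{i=1}^j\lambda_{p+i}-\frac jT .
\end{equation}
By Lemma~\ref{lem:noise}, \eqref{induction} implies
\begin{equation}\label{growth}
\log A_{p+j}\ge-C_2R+\kappa j/4 ,
\end{equation}
where $C_2\ge C_1$ is independent of $K$. We may also assume that $2\lambda_k\le C_2R$ for all $k$. Since $T$ and $1/\varepsilon$ are at most $e^R$, we can now fix $K$ so that $e_0\le c_0\varepsilon^4e^{-2C_2R}/(10T)$.

The claim holds for $j=0$. Suppose that it holds up to $j-1$, so that $A_{p+j-1}\ge e^{-C_2R}$. For $j\ge2$, \eqref{move} gives $n_j\ge n_{j-2}+1$. In \eqref{gain}, the two terms $e_0$ lower the logarithm of the right-hand side by at most $1/T$. This proves \eqref{induction} for $j$. Finally $A_k\le M_0^2\le e^{2R}$, so \eqref{growth} gives $n\le CR$.

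\emph{3) Few climbs start at the source.} If $r_k\le\varepsilon$, then $m^*(x_k)\ge c/\varepsilon$. For a large constant $C_3$, every hypothesis with $|s-s^*|>C_3\varepsilon$ has $m(x_k,\theta)\le m^*(x_k)/2$, and hence $|\Delta(x_k,\theta)|\ge1$. Once more than $KR$ such steps have occurred,
\begin{equation}\label{localised}
|s-s^*|\le C_3\varepsilon\quad\text{for every plausible }\theta .
\end{equation}

Suppose that \eqref{localised} holds for $\cP_{k-1}$, that $r_{k-1}\le\varepsilon$, and that a climb starts at step $k$. Since $A_{k-1}\ge e^{-C_1R}$, \eqref{move} gives $1/4\le r_k\le2$. Let $E=\{y:|y-s^*|\ge1/8\}$. For $\theta\in\cP_{k-1}$ and $y\in E$, \eqref{basic} yields
\[
\Big|\log\frac{m(y,\theta)}{m^*(y)}-\log\frac q{q^*}\Big|\le C\varepsilon .
\]
Step $k$ is calm and $m^*(x_k)\ge c$, so taking $y=x_k$ shows that $|\log(q/q^*)|\le C(\eta+\varepsilon)$. As $m^*\le C$ on $E$, it follows that $|\Delta(y,\theta)|\le C(\eta+\varepsilon)$ on all of $E$. This constant does not depend on $\eta$ or $K$, so we may assume that the bound is at most $\eta_0$.

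The function $A^\circ(y)=A(y,\mu_{k-1}(\cdot|\cP_{k-1}))$ is continuous, positive at $x_k$, and vanishes at infinity. It therefore attains its maximum over $E$ at some point $y_0$. By Lemma~\ref{lem:ascent}, the value at any point with $|y-s^*|\ge1/4$ can be improved within $E$ by a factor $e^\kappa$. Thus $|y_0-s^*|<1/4$ and $A^\circ(y_0)\ge e^\kappa A^\circ(x_k)$. But then $y_0$ was available from $x_{k-1}$, which gives
\[
A_{k-1}\ge e^\kappa(A_{k-1}-e_0)-e_0 .
\]
This contradicts $A_{k-1}\ge e^{-C_1R}$. Hence at most $KR$ climbs are preceded by a step with $r_p\le\varepsilon$.

\emph{4) Total count.} By Lemmas~\ref{lem:count} and \ref{lem:noise}, at most $C(V+R^2)R$ steps with $r_k>\varepsilon$ fail to be calm. Together with part 3, this bounds the number of climbs by $C(V+R^2)R$. Each has length at most $CR$, which proves the first assertion.

After increasing the constant in $N$, more than $KR$ steps with $r_j\le\varepsilon$ occur before any time $k\in[N,T]$. So \eqref{localised} holds at that time, and $\mu_k(\cP_k^c)\le e^{-R}$ by Lemma~\ref{lem:posterior}. This proves the second assertion.
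\end{proof}

\begin{remark}
Let $R_0=D+\log(M_0/(\pi_0\delta))$. Since $V\le CD^3$, taking $T$ to be a large multiple of $(V+R_0^2)R_0^2$ makes $N<T$. The agent therefore comes within $\varepsilon$ of the source in that many steps, with probability at least $1-\delta$. For a cube of side $L$, the uniform prior and an admissible ceiling polynomial in $1/\varepsilon$, the arrival time is
\[
O\big(L^5+L^3\Lambda^2+\Lambda^4\big),\qquad\Lambda=\log\frac1{\varepsilon\delta}.
\]
For a fixed problem, the probability that arrival takes more than $t$ steps is at most $\exp(-ct^{1/4})$ for all large $t$. This establishes, in the present model, the reliability and the light tail observed numerically on lattices in \cite{loisy}.
\end{remark}

\begin{remark}
Assumption~\ref{as:prior} is used only at radii of order $\delta/(TM_0^3)$. The theorem thus also holds for the uniform prior on a sufficiently fine grid of polynomial size, even when $\theta^*$ is not a grid point. It does not cover resampled particle filters or the gradient estimators of \cite{source}. The constants have not been optimised.
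\end{remark}

\section{Limits of the Guarantee}\label{sec:limits}

\begin{theorem}\label{thm:limits}
The following statements hold for either sensor.
\begin{enumerate}
\item If $s^*$ is uniform on $\Omega$ and $q^*$ is fixed, every strategy comes within unit distance of $s^*$ in $T$ steps with probability at most $CT/V$.
\item Let $b=0$ and let $q^*$ be known. For every large $M_0$ there is a search problem satisfying Assumption~\ref{as:prior} for the dual objective, with $\pi_0=1$, in which that objective keeps the agent forever at distance $cM_0^{-1/3}$ from the source.
\item For every large $r_0$ there is a prior on four pairs of source position and wind direction, with common $a$, $|b|$ and $q$, under which the mean and dual objectives keep the agent forever at distance $r_0$ from the source. This holds for every $M_0\ge q/r_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Couple the search with a run of the same strategy in which $m\equiv0$. The two laws of a reading at $x$ are within total variation distance $m(x,\theta^*)$. With $\E_0$ denoting expectation for the run without a source, the probability of arrival is at most
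\[
\E_0\sum_{k\le T}\big(1_{\{|x_k-s^*|\le1\}}+m(x_k,\theta^*)\big).
\]
That run does not depend on $s^*$, and $\int_{\mathbb R^3}M(x,(s,q^*))\,ds\le C$. Averaging over $s^*$ proves the claim.

2) Let $\Omega=[-1,1]^3$ and $x_1=0$. Let $s$ be uniform on the sphere of radius $r_0=cM_0^{-1/3}\le1/2$ about the origin. Assumption~\ref{as:prior} holds with $\pi_0=1$ at every point of this sphere. All hypotheses predict the same value $m_0$ at the origin. It is comparable to $1/r_0$, and so is below $M_0$. Readings at the origin leave the posterior unchanged, so it suffices to show that the origin is the unique maximiser.

Let $x\ne0$, $t=\min(|x|,r_0)$ and $X=m(x,\theta)$. The mean of $e^{-a|x-s|}/|x-s|$ over the sphere is $h(at)e^{-at'}/t'$, where $t'=\max(|x|,r_0)$. Hence $\E X\le m_0(1+Ct^2)$. On the quarter of the sphere where $s\cdot x\le-r_0|x|/2$, we have $|x-s|\ge r_0+t/2$, and so $m_0-X\ge m_0t/(3r_0)$. Since $0\le f'(m_0)\le1$,
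\[
\E f(X)-f(m_0)=f'(m_0)\,\E(X-m_0)-\frac{\E(X-m_0)^2}{2M_0}
\le m_0t^2\Big(C-\frac{m_0}{72r_0^2M_0}\Big).
\]
This is negative when $M_0r_0^3$ is a sufficiently small constant.

3) Let $e$ be uniform on $\{\pm e_1,\pm e_2\}$. Take $s=-r_0e$, $b=4e/r_0$, $a=5/r_0$ and $x_1=0$. The concentration at $x=r_0y$ is $(q/r_0)H_e(y)$, where
\[
H_e(y)=\frac{\exp(-5|y+e|+4e\cdot(y+e))}{|y+e|}.
\]
The four values at the origin agree and are unsaturated, so readings there leave the posterior unchanged. At $y=0$, the Hessian of $H_e$ has eigenvalue $5H_e(0)$ along $e$ and $-6H_e(0)$ in both transverse directions. The average of the four functions therefore has zero gradient and Hessian $H_e(0)\,\mathrm{diag}(-\frac12,-\frac12,-6)$.

For large $r_0$, the origin is thus the unique maximiser of the mean concentration on $|x|\le1$. Saturation can only lower the values elsewhere. As $f$ is concave and strictly increasing on $[0,M_0]$, Jensen's inequality gives the same conclusion for the dual objective.
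\end{proof}

\begin{remark}
In the second example, Theorem~\ref{thm:main} brings the mean objective within $C/M_0$ of the source, while the dual objective stays at distance $cM_0^{-1/3}$. The only difference between them is the term $\Var X$ in \eqref{dualcost}. Evaluated under the current posterior, this term penalises the points at which the hypotheses disagree, and so discourages learning. The excitation in Theorem~\ref{thm:main} comes from the transport identity \eqref{mvp}.
\end{remark}

\begin{remark}
When the wind is uncertain, the measure $\nu_\rho$ in \eqref{mvp} differs between hypotheses, and crossing plumes can create a false maximum. The third example is consistent with the simulations of \cite{source}, in which knowledge of the environment benefited the concentration-driven controller much more than Entrotaxis.
\end{remark}

\section{Conclusion}\label{sec:end}
For the three-dimensional isotropic plume in a known environment, Infotaxis and Bayesian concentration-driven dual control supply their own excitation. Given enough prior mass near the truth and a sufficiently high sensor ceiling, they reach the source in polynomially many steps with high probability. The time they spend away from it grows only polylogarithmically with the horizon. The variance term limits the guaranteed accuracy of the dual cost to order $M_0^{-1/3}$, and an unknown wind can stop the concentration-driven agent altogether.

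Two questions remain open. For a cube of side $L$ at fixed accuracy and confidence, the upper bound is of order $L^5$ and the lower bound is of order $L^3$, so optimality has not been shown. We also do not know whether Infotaxis retains a polynomial bound when the wind is unknown.

\begin{thebibliography}{99}

\bibitem{infotaxis} M.~Vergassola, E.~Villermaux, and B.~I. Shraiman, ``\,`Infotaxis' as a strategy for searching without gradients,'' \emph{Nature}, vol.~445, pp.~406--409, 2007.

\bibitem{entrotaxis} M.~Hutchinson, H.~Oh, and W.-H. Chen, ``Entrotaxis as a strategy for autonomous search and source reconstruction in turbulent conditions,'' \emph{Information Fusion}, vol.~42, pp.~179--189, 2018.

\bibitem{barbieri} C.~Barbieri, S.~Cocco, and R.~Monasson, ``On the trajectories and performance of Infotaxis, an information-based greedy search algorithm,'' \emph{EPL}, vol.~94, 20005, 2011.

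\bibitem{heinonen} R.~A. Heinonen, L.~Biferale, A.~Celani, and M.~Vergassola, ``Optimal trajectories for Bayesian olfactory search in turbulent flows: the low information limit and beyond,'' arXiv:2409.11343, 2024.

\bibitem{loisy} A.~Loisy and C.~Eloy, ``Searching for a source without gradients: how good is infotaxis and how to beat it,'' \emph{Proceedings of the Royal Society A}, vol.~478, 20220118, 2022.

\bibitem{paninski} L.~Paninski, ``Asymptotic theory of information-theoretic experimental design,'' \emph{Neural Computation}, vol.~17, pp.~1480--1507, 2005.

\bibitem{lai} T.~L. Lai and H.~Robbins, ``Iterated least squares in multiperiod control,'' \emph{Advances in Applied Mathematics}, vol.~3, pp.~50--73, 1982.

\bibitem{easley} D.~Easley and N.~M. Kiefer, ``Controlling a stochastic process with unknown parameters,'' \emph{Econometrica}, vol.~56, pp.~1045--1064, 1988.

\bibitem{dcee} W.-H. Chen, C.~Rhodes, and C.~Liu, ``Dual control for exploitation and exploration (DCEE) in autonomous search,'' \emph{Automatica}, vol.~133, 109851, 2021.

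\bibitem{tan} Y.~Tan, J.~Yang, W.-H. Chen, and S.~Li, ``Multi-step dual control for exploration and exploitation in autonomous search with convergence guarantee,'' arXiv:2203.06440, 2022.

\bibitem{source} Z.~Li, W.-H. Chen, and J.~Yang, ``Concurrent active learning in autonomous airborne source search: Dual control for exploration and exploitation,'' arXiv:2108.08062, 2021.

\bibitem{connolly} C.~I. Connolly, J.~B. Burns, and R.~Weiss, ``Path planning using Laplace's equation,'' in \emph{IEEE International Conference on Robotics and Automation}, 1990, pp.~2102--2106.

\bibitem{eluder} D.~Russo and B.~Van Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' in \emph{Advances in Neural Information Processing Systems}, vol.~26, 2013.

\bibitem{ghosal} S.~Ghosal, J.~K. Ghosh, and A.~W. van der Vaart, ``Convergence rates of posterior distributions,'' \emph{Annals of Statistics}, vol.~28, pp.~500--531, 2000.

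\bibitem{lambert} R.~M. Corless, G.~H. Gonnet, D.~E.~G. Hare, D.~J. Jeffrey, and D.~E. Knuth, ``On the Lambert $W$ function,'' \emph{Advances in Computational Mathematics}, vol.~5, pp.~329--359, 1996.

\bibitem{trefethen} L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}. Philadelphia, PA, USA: SIAM, 2013.

\end{thebibliography}

\end{document}
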